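\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\G}{\mathcal G}
\newcommand{\Gc}{\mathcal G_c}
\newcommand{\Kc}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

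\title{Few-copy fermionic Gaussian tomography for every occupation profile,\\ and a temperature crossover in the block size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rubin proved that learning an $m$-mode fermionic Gaussian state to trace distance $\eps$, with measurements on at most $k$ copies at a time, takes $\Omega(m^3/(k\eps^2))$ copies at the maximally mixed state and $\Omega(m^3/(\eps^2\min\{\sqrt k,m\}))$ near the vacuum. He later showed that, for $k\le m$, the first bound is tight at a fixed distance from the pure boundary. We determine the rate under any lower bounds on the occupations of the normal modes. If the $j$-th coldest mode has occupation at least $p_j$, then for small $\eps$
\[
\Theta\Big(\frac1{\eps^2}\Big[m^2+\frac{m^3}k+\frac1{\sqrt k}\sum_{j=1}^m\frac{j^2}{\sqrt{1+jp_j}}\Big]\Big)
\]
copies are necessary and sufficient. The constants are absolute, and no logarithm is lost. One adaptive protocol attains the bound for all profiles without being told the profile. For covariance gap $c$ the rate is $m^3/(\eps^2\min\{k,\sqrt{k(1+cm)},m\})$, which has a new regime $m^{5/2}/(\eps^2\sqrt{ck})$ for $cm\le k\le m/c$ and $c\ge1/m$. Thus fermions have a temperature crossover for blocks of copies, although they have none for single copies. Both bounds come from the shape of the Young diagram of a block: its first row limits the Fisher information of every measurement, and its first column controls the noise of an unbiased estimator.
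\end{abstract}

\section{Introduction}\label{sec:intro}

Collective measurements learn a fermionic Gaussian state on $m$ modes to trace distance $\eps$ from $\Theta(m^2/\eps^2)$ copies \cite{WW25,CFGLMWW26}. Single-copy measurements need $\Theta(m^3/\eps^2)$ \cite{Rub26a,Rub26c}. Between the two lie protocols that measure blocks of at most $k$ copies, and their cost depends on how mixed the state is.

Rubin \cite{Rub26b} proved two lower bounds for such protocols. In units of $1/\eps^2$ they are $\Omega(m^2+m^3/k)$ at the maximally mixed state and $\Omega(m^3/\min\{\sqrt k,m\})$ near the vacuum. The second is attained on number-conserving states of bounded fugacity trace. He also showed that heating does not lower the single-copy rate, in contrast with the bosonic crossover of Chen, Mele, Mele and Preskill \cite{CMMP26}. A subsequent paper \cite[Thm.~2.3]{Rub26c} gives the upper bound $O((m^2+m^3/k)/c)$ on the class $\Gc$ of states whose covariance satisfies $\|\Gamma\|_\op\le1-c$. This settles the rate for fixed $c$. It leaves a polynomial gap when $c$ decreases polynomially with $m$, and gives nothing if even one mode may be pure.

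We treat all of these classes together. Let $\nu_1\le\dots\le\nu_m\le\frac12$ be the occupations of the normal modes of a state. A \emph{profile} is a sequence $0\le p_1\le\dots\le p_m\le\frac12$, and $\G(p)$ is the class of Gaussian states with $\nu_j\ge p_j$ for every $j$. The normal modes are unknown, and pairing terms are allowed. Put
\begin{equation}\label{eq:rate}
R_k(p)=m^2+\frac{m^3}k+\frac{\Phi(p)}{\sqrt k},\qquad \Phi(p)=\sum_{j=1}^m\frac{j^2}{\sqrt{1+jp_j}} .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that the $k$-copy rate of $\G(p)$ is $\Theta(R_k(p)/\eps^2)$. It has two halves and one principal consequence.

\begin{enumerate}
\item[(i)] \emph{A lower bound at every temperature.} Theorem~\ref{thm:lower} gives $\Omega(R_k(p)/\eps^2)$ for adaptive protocols with arbitrary measurements. Up to constants it contains both rates of \cite{Rub26b}, and between them it is polynomially stronger. The main step is a Fisher budget for $t$ copies of $r$ modes of occupation about $\mu$. The budget has order $(rt/\mu)\min\{t,\sqrt{\mu rt},r\}$ and holds throughout an operator-norm ball. No reduction from qudit tomography is used.
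\item[(ii)] \emph{One protocol for all profiles.} For $k\ge2$, Theorem~\ref{thm:upper} gives a protocol that knows only $m$, $k$ and the number $N$ of copies. On every Gaussian state it has error $O(\sqrt{R_k(\nu)/N})$ with probability $2/3$. It refines an estimate in $O(\log m)$ rounds. The analysis uses a norm that dominates the trace distance and changes by at most a factor $2$ when the true state is replaced by the current estimate.
\item[(iii)] \emph{A crossover in the block size.} On $\Gc$ with $c\ge1/m$, the gain over single copies is $k$ up to $k=cm$, then $\sqrt{cmk}$ up to $k=m/c$, and $m$ from there on (Corollary~\ref{cor:gap}). For example, at $c=m^{-1/2}$ and $k=m$ the earlier bounds were $\Omega(m^2)$ and $O(m^{5/2})$, and the rate is $m^{9/4}$. The formula also shows that up to $m^{5/6}$ arbitrarily cold modes cost nothing extra, and that this exponent is sharp (Corollary~\ref{cor:coldgroup}).
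\end{enumerate}

Table~\ref{tab:rates} compares these results with the earlier bounds.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}llll@{}}
\toprule
Class & Earlier lower bound & Earlier upper bound & Rate proved here\\
\midrule
$\Gc$, $c$ fixed & $U$ & $U$ & $U$\\
$\Gc$, $1/m\ll c\ll1$ & $U$ & $\min\{m^3,U/c\}$ & $U+m^{5/2}/\sqrt{ck}$\\
$\nu_j\ge\frac14$ for $j>s$ & $U+s^3/\sqrt k$ & $m^3$ & $U+s^3/\sqrt k$\\
$\G(p)$, any profile & $U$ & $\min\{m^3,U/p_1\}$ & $U+\Phi(p)/\sqrt k$\\
\bottomrule
\end{tabular}
\caption{Orders of the number of copies for blocks of at most $k$, in units of $1/\eps^2$, with $U=m^2+m^3/k$. The earlier lower bounds follow from \cite{Rub26b}; the near-vacuum bound there also applies to any sufficiently cold group of modes, as in the third row. The earlier upper bounds are from \cite{Rub26c}. Collective protocols apply in addition once $k\gtrsim m^2/\eps^2$.}
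\label{tab:rates}
\end{table}

\paragraph{Credit.} The closest work is \cite{Rub26b,Rub26c}. Besides the fermionic results above, \cite[Thms.~2.22 and~2.24]{Rub26c} gives $k$-copy rates for \emph{bosons} at intermediate temperatures and, up to a pilot cost, for bands of occupations. The term $m^{5/2}/\sqrt{ck}$ has the same form there. Separating occupation scales in a frame that is refined iteratively is also the strategy of the single-copy protocol of \cite{Rub26c}.

The route to lower bounds through a Fisher budget and the van Trees inequality follows \cite{Rub26a,Rub26b,NZ26}; see \cite{KLMR26} for the unstructured block bound. Bounding the Fisher trace by a squared highest weight is done at the maximally mixed state in \cite[Thm.~3.6]{Rub26b}. Our one-block estimator is a version of the quasi-purification estimator of Pelecanos, Spilecki, Tang and Wright \cite{PSTW25}, whose second moment matches that of the debiased Keyl estimator \cite{PSW25}. Its connection with heterodyne detection appears in \cite{Rub26c}. Combining two sets of Majorana operators into complex fermions is standard, and the distance between square roots of correlation matrices goes back to \cite{PS70,Ara70}.

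What we add is the rate \eqref{eq:rate}, the fermionic budget away from infinite temperature, the stable norm, and a schedule that measures all scales at no logarithmic cost.

\section{Setting}\label{sec:setting}

The letter $K$ denotes an absolute constant that may change from line to line. We write $\Tr$ for traces on Fock space, $\tr$ for traces of one-particle matrices, and $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$.

Let $d=2m$, and let $c_1,\dots,c_d$ be Majorana operators with $\{c_a,c_b\}=2\delta_{ab}$. The \emph{correlation matrix} of $\rho$ is
\[
C_{ab}=\tfrac12\Tr(\rho\,c_bc_a),\qquad\text{so that}\qquad C=\tfrac12(I+i\Gamma),
\]
where $\Gamma$ is the real antisymmetric covariance matrix. It lies in the compact convex set
\[
\Kc=\{C:\ 0\preceq C\preceq I,\ C+C^T=I\}.
\]
Each $C\in\Kc$ belongs to exactly one Gaussian state $\rho_C$, which is even and is a polynomial in $C$ by Wick's theorem. The eigenvalues of $C$ are $\nu_1\le\dots\le\nu_m\le\frac12$ and the numbers $1-\nu_j$. In particular $\Gc=\G(p)$ for the constant profile $p_j=c/2$.

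For a Hermitian antisymmetric matrix $Y$ put $H_Y=\frac12\sum_{a,b}Y_{ab}c_ac_b$. Wick's theorem gives
\begin{equation}\label{eq:wick}
\Tr(\rho_CH_Y)=\tr(CY),\qquad\Var_{\rho_C}H_Y=2\tr\big(CY(I-C)Y\big).
\end{equation}
The normalisation of $e^{H_Y}\rho_Ce^{H_Y}$ is again Gaussian. See \cite{Bra05} for this background.

\paragraph{Number-conserving states.} On $r$ modes with annihilators $f_a$, let $\omega_A$ be the Gaussian state with $\langle f_b^\dagger f_a\rangle=A_{ab}$ and $\langle f_af_b\rangle=0$, where $0\preceq A\preceq I$. Its occupations $\nu_j$ are the numbers $\min\{x,1-x\}$ for the eigenvalues $x$ of $A$. For $A\prec I$,
\[
\omega_A=\frac{\Lambda(F)}{\det(I+F)},\qquad F=A(I-A)^{-1},
\]
where $\Lambda(F)$ is the action of $F$ on the exterior algebra $\Lambda(\C^r)$. For Hermitian $H$ put $Q(H)=\sum_{a,b}H_{ab}f_a^\dagger f_b$, so that $e^{iQ(H)}=\Lambda(e^{iH})$. Then
\begin{equation}\label{eq:nc}
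\begin{gathered}
\Tr(\omega_AQ(H))=\tr(AH),\qquad\Var_{\omega_A}Q(H)=\tr\big(AH(I-A)H\big)\le\tr(AH^2),\\
\Tr(\omega_Ae^{iQ(H)})=\det\big(I+(e^{iH}-I)A\big).
\end{gathered}
\end{equation}
On $t$ copies, $Q_t(H)$ denotes the sum of the operators $Q(H)$ of the individual copies.

\paragraph{The block model.} We use the model of \cite{KLMR26,Rub26b}. A $k$-copy protocol makes a sequence of measurements, each an arbitrary POVM on at most $k$ fresh copies and fresh ancillas. Block sizes and POVMs may depend on earlier outcomes and on private randomness. Only classical information passes from one block to the next. Let $N_k(\mathcal S,\eps)$ be the least deterministic copy budget with which such a protocol outputs, for every $\rho\in\mathcal S$, a state within trace distance $\eps$ of $\rho$ with probability at least $2/3$.

We quote three results. The second is used only for $k=1$.

\begin{lemma}[quoted results]\label{lem:quoted}
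\begin{enumerate}
\item[(i)] {\rm\cite[Thm.~1]{BMEL25}} For $C,C'\in\Kc$, $\|\rho_C-\rho_{C'}\|_1\le\frac12\|\Gamma-\Gamma'\|_1=\|C-C'\|_1$.
\item[(ii)] {\rm\cite[Thm.~2.2]{Rub26c}} For $m\ge17$ and $0<\eps\le1$, a single-copy protocol learns every $m$-mode fermionic Gaussian state to trace distance $\eps$, with probability $2/3$, from $Km^3/\eps^2$ copies.
\item[(iii)] {\rm(van Trees \cite{GL95})} Let $\pi$ be a compactly supported $C^1$ density on $\R^D$ with $\mathcal I(\pi)=\int\|\nabla\pi\|^2/\pi<\infty$. Suppose the data have a density that is $C^1$ in $\theta$, with bounded score and Fisher matrix $I(\theta)$. Then every estimator satisfies
\[
\E\|\hat\theta-\theta\|_2^2\ge\frac{D^2}{\E_\pi\tr I(\theta)+\mathcal I(\pi)} .
\]
\end{enumerate}
\end{lemma}

Appending vacuum modes extends (ii) to $m<17$, with a larger constant.

\section{The Young diagram of a block}\label{sec:diagram}

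We use the Cauchy and Pieri identities for Schur polynomials $s_\lambda$ \cite[Ch.~I]{Mac95}. By the dual Cauchy identity, the representation $\Lambda(\C^r)^{\otimes t}$ of $\mathrm U(r)$ contains the irreducible representation $V_\lambda$ with multiplicity $s_{\lambda'}(1^t)$. Here $\lambda'$ is the conjugate partition. Measuring the isotypic component of $\omega_A^{\otimes t}$ therefore gives $\lambda$ with probability
\begin{equation}\label{eq:schur}
\Prob(\lambda)=\frac{s_\lambda(y)\,s_{\lambda'}(1^t)}{\prod_j(1+y_j)^t},
\end{equation}
where $y$ lists the eigenvalues of $F$. The number of rows $\ell(\lambda)$ is at most $r$, and $\lambda_1\le t$. The size $|\lambda|$ is the total particle number, a sum of independent Bernoulli variables with mean $t\tr A$.

\begin{lemma}[first column and first row]\label{lem:shape}
\begin{enumerate}
\item[(i)] If $A\preceq\frac12I$, then $\E\,\ell(\lambda)\le K(\tr A+\sqrt{t\tr A})$.
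\item[(ii)] If $0<\mu\le\frac12$, $\mu r\ge\frac12$ and $A\preceq\frac32\mu I$, then
\[
\E\sum_j\lambda_j^2\le K\mu rt\min\{t,\sqrt{\mu rt}+\mu t\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
This is the first-moment argument familiar from longest increasing subsequences. Suppose $\lambda_1=n$ and let $\alpha=(\lambda_2,\lambda_3,\dots)$. Then $\lambda/\alpha$ is a horizontal strip of size $n$. Pieri's rules give
\[
s_\lambda(y)\le h_n(y)s_\alpha(y),\qquad s_{\lambda'}(1^t)\le e_n(1^t)s_{\alpha'}(1^t),
\]
with $h_n,e_n$ the complete and elementary symmetric polynomials. Since $n$ and $\alpha$ determine $\lambda$, summing \eqref{eq:schur} over $\alpha$ gives the first of
\[
\Prob(\lambda_1=n)\le h_n(y)\binom tn,\qquad\Prob(\ell(\lambda)=n)\le e_n(y)\binom{t+n-1}n .
\]
The second follows in the same way, by deleting the first column.

(i) Put $\sigma=\tr A$. We have $\sum_jy_j\le2\sigma$ and $e_n(y)\le(2\sigma)^n/n!$. Hence
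\[
\Prob(\ell=n)\le\big(2e^2\sigma(t+n)/n^2\big)^n,
\]
which is at most $2^{-n}$ for $n\ge60(\sigma+\sqrt{t\sigma})$. Thus $\E\ell\le60(\sigma+\sqrt{t\sigma})+2$, which suffices if $t\sigma\ge1$. Otherwise $\E\ell\le\E|\lambda|=t\sigma\le\sqrt{t\sigma}$.

(ii) Now $y_j\le6\mu$, so $h_n(y)\le(6\mu)^n\binom{r+n-1}n$ and
\[
\Prob(\lambda_1=n)\le\big(6e^2\mu t(r+n)/n^2\big)^n .
\]
This is at most $2^{-n}$ for $n\ge200(\sqrt{\mu rt}+\mu t)$. Since $\mu rt\ge\frac12$, we obtain
\[
\E\lambda_1^2\le K\min\{t,\sqrt{\mu rt}+\mu t\}^2,\qquad\E|\lambda|^2\le K(\mu rt)^2 .
\]
Apply Cauchy--Schwarz to $\sum_j\lambda_j^2\le\lambda_1|\lambda|$.
\end{proof}

\section{The lower bound: a Fisher budget at every temperature}\label{sec:lower}

\subsection{The budget and the prior}

We regard the Hermitian $r\times r$ matrices as a Euclidean space of dimension $r^2$ with the Frobenius norm. Fisher matrices refer to orthonormal coordinates in this space.

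\begin{lemma}[block Fisher budget]\label{lem:fisher}
Let $0<\mu\le\frac12$, $\mu r\ge\frac12$ and $\frac12\mu I\preceq A\preceq\frac32\mu I$. For every POVM on $\omega_A^{\otimes t}$ together with ancillas independent of $A$, the Fisher matrix of the outcome satisfies
\[
\tr I(A)\le K\,\frac{rt}\mu\,\min\{t,\sqrt{\mu rt},r\}.
\]
\end{lemma}

\begin{proof}
Absorb the ancillas into the POVM, and let $M_x$ be its density with respect to its trace measure. Put $\Omega=\omega_A^{\otimes t}$ and
\[
\sigma_x=\frac{\Omega^{1/2}M_x\Omega^{1/2}}{\Tr(\Omega M_x)} .
\]
The $\sigma_x$ are states, and their average over the outcome law is $\Omega$. Define a Hermitian matrix $B_x$ by $\tr(B_xH)=\Tr(\sigma_xQ_t(H))$ for all Hermitian $H$. Then $\E B_x=tA$.

\emph{The score.} Let $W=(A(I-A))^{-1/2}$, so that $\|W\|_\op^2\le8/\mu$. When $A$ moves in the direction $X$, the derivative of $F$ is
\[
(I-A)^{-1}X(I-A)^{-1}=F^{1/2}HF^{1/2},\qquad H=WXW .
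\]
Since $\Lambda$ is multiplicative, the derivative of $\Omega$ is $\Omega^{1/2}(Q_t(H)-t\tr(AH))\Omega^{1/2}$. The score in the direction $X$ is therefore $\tr(H(B_x-tA))$, and
\[
\tr I(A)=\E\|W(B_x-tA)W\|_F^2\le64\mu^{-2}V,\qquad V:=\E\|B_x-tA\|_F^2 .
\]

\emph{The highest weight.} On $V_\lambda$, each eigenvalue of $Q_t(H)$ is the inner product of a weight with the vector of eigenvalues of $H$. Every weight has Euclidean norm at most $\|\lambda\|_2$. Let $\Pi_\lambda$ be the isotypic projections, which commute with $Q_t(H)$. Then
\[
|\tr(B_xH)|\le\|H\|_F\sum_\lambda\Tr(\sigma_x\Pi_\lambda)\|\lambda\|_2 .
\]
By Jensen's inequality and $\E\sigma_x=\Omega$, we get $V\le\E\|B_x\|_F^2\le\E\|\lambda\|_2^2$, with $\lambda$ distributed by \eqref{eq:schur}. Lemma~\ref{lem:shape}(ii) now gives
\[
V\le K\mu rt\min\{t,\sqrt{\mu rt}+\mu t\}.
\]

\emph{Large blocks.} Cauchy--Schwarz in $\sigma_x$ and \eqref{eq:nc} give
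\[
\E\big[\tr(H(B_x-tA))\big]^2\le\Var_\Omega Q_t(H)\le t\tr(AH^2).
\]
An orthonormal basis of Hermitian matrices has $\sum H^2=rI$, so $V\le\frac32\mu r^2t$.

If $\mu t\le r$, then $\mu t\le\sqrt{\mu rt}$. If $\mu t>r$, then $r<\sqrt{\mu rt}$. In both cases the two bounds on $V$ give $V\le K\mu rt\min\{t,\sqrt{\mu rt},r\}$.
\end{proof}

\begin{lemma}[a prior on the operator-norm ball]\label{lem:prior}
For $a>0$ there is a $C^1$ density $\pi$ on the Hermitian $r\times r$ matrices, supported on $\|\Delta\|_\op\le a$, with $\mathcal I(\pi)\le12r^3/a^2$.
\end{lemma}

\begin{proof}
By scaling take $a=1$. Let $\beta=3r$ and $\pi\propto e^{-U}$ on the open ball, where $U=-\beta\log\det(I-\Delta^2)$. Since $\beta\ge3$, the extension of $\pi$ by zero is $C^2$ and $\mathcal I(\pi)$ is finite. Integration by parts gives $\mathcal I(\pi)=\E\|\nabla U\|_F^2=\E\nabla^2U$, where $\nabla^2$ is the Laplacian.

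Let $x_j$ be the eigenvalues of $\Delta$, and put $v_j=2x_j/(1-x_j^2)$. Then $\|\nabla U\|_F^2=\beta^2\sum_jv_j^2$, and
\[
\nabla^2U=\beta\sum_\pm\big(\tr(I\pm\Delta)^{-1}\big)^2\le\beta r\sum_j\frac{2(1+x_j^2)}{(1-x_j^2)^2}\le\beta r\sum_j\big(2+\tfrac32v_j^2\big).
\]
Taking expectations gives $\mathcal I(\pi)\le6r^3+\frac12\mathcal I(\pi)$.
\end{proof}

\subsection{The hard family}

Fix $k$, a profile $p$, and an accuracy
\begin{equation}\label{eq:window}
0<\eps\le10^{-6}\min\{1,\sqrt m\,(1-2p_m)\}.
\end{equation}
Put $\xi=10^5\eps\le\frac1{10}$. For each $i\ge0$ with $2^i\le m$, band $i$ consists of the $r_i=\max\{1,2^{i-1}\}$ modes $j$ with $2^{i-1}<j\le2^i$. Set
\[
\mu_i=\min\Big\{\frac12,\ 2p_{2^i}+\frac1{r_i}\Big\},\qquad
R^{(i)}=\frac{r_i^3}{\min\{k,\sqrt{k\mu_ir_i},r_i\}},\qquad R'=\sum_iR^{(i)},
\]
\[
\gamma_i=\sqrt{R^{(i)}/R'},\qquad a_i=\xi\gamma_i\sqrt{\mu_i/r_i}.
\]
Then $\sum_i\gamma_i^2=1$, $\mu_ir_i\ge\frac12$ and $a_i\le\mu_i/2$. The hard family consists of the states $\omega_{A(\Delta)}$ with
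\[
A(\Delta)=\bigoplus_i(\mu_iI_{r_i}+\Delta_i)\oplus\tfrac12I,\qquad\Delta_i=\Delta_i^*,\quad\|\Delta_i\|_\op\le a_i .
\]
The last summand acts on the modes that belong to no band. Define
\[
\mathcal L(\Delta,\Delta')=\sum_i\frac{\|\Delta_i-\Delta_i'\|_F^2}{\mu_i},
\]
which is at most $4\xi^2$ on the family.

\begin{lemma}[the family]\label{lem:family}
\begin{enumerate}
\item[(i)] The hard family lies in $\G(p)$.
\item[(ii)] $R_k(p)\le KR'$.
\item[(iii)] $T(\omega_{A(\Delta)},\omega_{A(\Delta')})\ge\mathcal L(\Delta,\Delta')/(256\,\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The largest band has size $r_*>m/4$.

(i) It suffices that every occupation in band $i$ be at least $p_{2^i}$. These occupations are at least $\mu_i-a_i$. If $p_{2^i}\le\frac14$, then $\mu_i-a_i\ge\mu_i/2\ge p_{2^i}$.

Otherwise $\mu_i=\frac12$, so $R^{(i)}\le\sqrt2\,r_i^3/\min\{k,r_i\}$. Also $R'\ge r_*^3/\min\{k,r_*\}$. Hence $\gamma_i^2\le\sqrt2(r_i/r_*)^2$, and $a_i\le2\xi/\sqrt m\le\frac12-p_m$ by \eqref{eq:window}.

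(ii) The largest band gives $m^2+m^3/k\le KR'$. For $2^i\le j<2^{i+1}$ with $j\le m$, we have $j<4r_i$ and $\mu_ir_i\le2(1+jp_j)$. There are at most $2r_i$ such indices. Their contribution to $\Phi(p)/\sqrt k$ is at most $Kr_i^3/\sqrt{k\mu_ir_i}\le KR^{(i)}$.

(iii) Let $X_i=\Delta_i'-\Delta_i$ and $\phi_i=\gamma_i/(12\sqrt{\mu_ir_i})\le\frac18$. Let $Y$ equal $\phi_i\operatorname{sgn}(X_i)$ on band $i$ and $0$ outside the bands. Write $A_u=A((1-u)\Delta+u\Delta')$, $X=A_1-A_0$ and
\[
\delta=\tr(XY)=\sum_i\phi_i\|X_i\|_1 .
\]
From $\|X_i\|_\op\le2a_i$ we get
\[
\frac{\mathcal L}{24\xi}=\sum_i\frac{\phi_i\|X_i\|_F^2}{2a_i}\le\delta\le\sum_i2\phi_ia_ir_i=\frac\xi6 .
\]

We test with the unitary $e^{iQ(Y)}$. By \eqref{eq:nc} its expectation in $\omega_{A_u}$ is $\chi(u)=\det(I+ZA_u)$, where $Z=e^{iY}-I$. Since $\|Z\|_\op\le\frac18$, $\chi$ does not vanish, and
\[
\chi'(u)/\chi(u)=\tr\big((I+ZA_u)^{-1}ZX\big).
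\]
All these matrices are block diagonal. On band $i$, the matrix $(I+ZA_u)^{-1}Z$ differs from $iY$ by at most
\[
\frac{\phi_i^2}2+\frac{\phi_i^2}{1-\phi_i}\le\frac{\phi_i}4
\]
in operator norm. Hence $\chi(1)=e^\zeta\chi(0)$ with $|\zeta-i\delta|\le\delta/4$. In particular $\frac34\delta\le|\zeta|\le\frac12$, so $|e^\zeta-1|\ge|\zeta|/2$.

Finally $\Var_{\omega_{A_0}}Q(Y)\le\frac32\sum_i\mu_ir_i\phi_i^2\le1$. The inequality $\cos x\ge1-x^2/2$, applied to the centred variable, gives $|\chi(0)|\ge\frac12$. Therefore $2T\ge|\chi(1)-\chi(0)|\ge\frac3{16}\delta$, and the claim follows.
\end{proof}

\subsection{The theorem}

\begin{theorem}[lower bound]\label{thm:lower}
For all $m,k\ge1$, every profile $p$ and every $\eps$ satisfying \eqref{eq:window},
\[
N_k(\G(p),\eps)\ge\frac{R_k(p)}{K\eps^2}.
\]
The bound holds even if the state is promised to be number-conserving.
\end{theorem}

\begin{proof}
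Suppose a protocol learns the hard family from $N$ copies.

\emph{Amplification.} Repeat it a sufficiently large constant number of times, using $n\le KN$ copies. Select an output within $2\eps$ of more than half of all outputs, or any output if none qualifies. By Hoeffding's inequality, more than half of the runs succeed with probability at least $0.995$. On this event the selected output is $3\eps$-accurate.

Let $\hat\Delta$ parametrise a nearest member of the hard family. On the same event that member is $6\eps$-accurate. Lemma~\ref{lem:family}(iii) gives, for every $\Delta$,
\begin{equation}\label{eq:risk}
\E\,\mathcal L(\hat\Delta,\Delta)\le1536\,\xi\eps+0.005\cdot4\xi^2<\xi^2/24 .
\end{equation}

\emph{Adaptivity.} Fix all bands except band $i$. The state is a tensor product over bands, so the others act as ancillas independent of $\Delta_i$. The score of the transcript is the sum of the scores of at most $n$ blocks. These are bounded, because the family is compact and has full rank. Each has mean zero given the preceding history, so their second moments add. Block sizes are at most $k$ and sum to at most $n$. By Lemma~\ref{lem:fisher}, the Fisher trace of the transcript with respect to $\Delta_i$ is at most
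\[
Kn\,\frac{r_i}{\mu_i}\min\{k,\sqrt{k\mu_ir_i},r_i\}=\frac{r_i^4}{\mu_i\gamma_i^2}\cdot\frac{Kn}{R'} .
\]

\emph{Van Trees.} Draw the $\Delta_i$ independently from the priors of Lemma~\ref{lem:prior}. Their Fisher traces are at most
\[
\frac{12r_i^3}{a_i^2}=\frac{r_i^4}{\mu_i\gamma_i^2}\cdot\frac{12}{\xi^2}.
\]
Apply Lemma~\ref{lem:quoted}(iii) in dimension $r_i^2$, conditionally on the other bands, and sum over $i$. This gives
\[
\E\,\mathcal L(\hat\Delta,\Delta)\ge\sum_i\frac{\gamma_i^2}{Kn/R'+12/\xi^2}=\frac1{Kn/R'+12/\xi^2}.
\]
Comparison with \eqref{eq:risk} yields $Kn/R'\ge12/\xi^2$. Parts (i) and (ii) of Lemma~\ref{lem:family} complete the proof.
\end{proof}

\section{The upper bound: one protocol for all profiles}\label{sec:upper}

The protocol keeps a reference matrix $C_0\in\Kc$. In each round it estimates the entries of $C$ in the eigenbasis of $C_0$, measuring entries between cold modes more accurately. It then updates the reference. Throughout this section $k\ge2$.

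\subsection{A norm adapted to the state}

For $C\in\Kc$, $L\ge1$ and Hermitian $d\times d$ matrices $X,Y$, define
\[
|Y|_{C,L}=\|C^{1/2}Y\|_F+L\|Y\|_\op,\qquad
\|X\|_{C,L}=\max\{\tr(XY):\ Y=Y^*,\ |Y|_{C,L}\le1\}.
\]
These are dual norms. Put $h(C,C')=\|C^{1/2}-C'^{1/2}\|_F$.

\begin{lemma}[the norm]\label{lem:norm}
Let $C,C'\in\Kc$.
\begin{enumerate}
\item[(i)] If $h(C,C')\le L$, then $\|X\|_{C,L}\le2\|X\|_{C',L}$ for every Hermitian $X$.
\item[(ii)] If $\|C'-C\|_{C,L}\le L/8$, then $h(C,C')\le L/2$.
\item[(iii)] $T(\rho_C,\rho_{C'})\le3\|C'-C\|_{C,1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\|C'^{1/2}Y\|_F\le\|C^{1/2}Y\|_F+L\|Y\|_\op$. Thus $|Y|_{C',L}\le2|Y|_{C,L}$, and the claim follows by duality.

(ii) Put $S=C'^{1/2}+C^{1/2}$, $Z=C'^{1/2}-C^{1/2}$ and $h=\|Z\|_F$. We work on the support of $S$, which supports both $C$ and $C'$. The matrix
\[
Y=2\int_0^\infty e^{-uS}Ze^{-uS}\,du
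\]
solves $SY+YS=2Z$. From $-S\preceq Z\preceq S$ we get $\|Y\|_\op\le1$. Since $C'-C=\frac12(SZ+ZS)$, we have $\tr((C'-C)Y)=h^2$.

In an eigenbasis of $S$, with eigenvalues $s_a$, the entries of $Y$ are $2Z_{ab}/(s_a+s_b)$. Hence
\[
\tr(S^2Y^2)=\sum_{a,b}\frac{2(s_a^2+s_b^2)}{(s_a+s_b)^2}|Z_{ab}|^2\le2h^2 .
\]
Using $C\preceq C+C'=\frac12(S^2+Z^2)$ gives $\tr(CY^2)\le\frac32h^2$. Thus $|Y|_{C,L}\le2h+L$ and $h^2\le\frac L8(2h+L)$. This forces $h\le L/2$.

(iii) Fix a Hermitian operator $O$ with $\|O\|_\op\le1$, and consider the polynomial $g(D)=\Tr(O\rho_D)$ on $\Kc$. Differences of elements of $\Kc$ are Hermitian antisymmetric matrices. Let $Y$ be the gradient of $g$ at $D$ in that space. We claim
\begin{equation}\label{eq:gradient}
\|Y\|_\op\le1,\qquad2\tr\big(DY(I-D)Y\big)\le1 .
\end{equation}
By continuity we may assume $0\prec D\prec I$.

Lemma~\ref{lem:quoted}(i) gives $|\tr(YX)|\le\|X\|_1$ for Hermitian antisymmetric $X$. Taking $X=vv^*-(vv^*)^T$ for unit vectors $v$ proves the first bound.

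For the second, consider the curve of Gaussian states proportional to $e^{sH_Y/2}\rho_De^{sH_Y/2}$. Its derivative at $s=0$ is $\dot\rho=\frac12\{H_Y-\tr(DY),\rho_D\}$. By \eqref{eq:wick}, the derivative of $g$ along the curve is
\[
\tr(Y\dot D)=\Tr(H_Y\dot\rho)=\Var_{\rho_D}H_Y .
\]
It also equals $\Tr(O\dot\rho)$, which is at most $(\Var_{\rho_D}H_Y)^{1/2}$ by Cauchy--Schwarz. The variance is therefore at most $1$, proving \eqref{eq:gradient}.

Now put $Y'=(I-D)Y+Y(I-D)$. The difference $Y-Y'=\{D-\frac12I,Y\}$ is symmetric, being the anticommutator of two antisymmetric matrices. So $\tr(XY')=\tr(XY)$ for antisymmetric $X$. Clearly $\|Y'\|_\op\le2$. For $x,x'\in[0,1]$,
\[
\tfrac12(x+x')(2-x-x')^2\le(x+x')(2-x-x')\le2\big(x(1-x')+x'(1-x)\big).
\]
In an eigenbasis of $D$ this yields $\tr(DY'^2)\le4\tr(DY(I-D)Y)\le2$.

Take $D=(1-u)C+uC'$ with $0\le u<1$. Since $D\succeq(1-u)C$, we have $|Y'|_{C,1}\le\sqrt{2/(1-u)}+2$. Integration over $u$ gives
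\[
|g(C')-g(C)|\le(2\sqrt2+2)\|C'-C\|_{C,1}.
\]
Maximise over $O$ and divide by $2$.
\end{proof}

\subsection{One block}

\begin{lemma}[doubling]\label{lem:double}
A fixed channel maps $\rho_C^{\otimes2}$ to the $d$-mode number-conserving state $\omega_{C/2}$, for every $C\in\Kc$.
\end{lemma}

\begin{proof}
Two copies form a Gaussian state of two uncorrelated sets of Majorana operators $c^{(1)},c^{(2)}$. The operators $f_a=\frac12(c_a^{(1)}+ic_a^{(2)})$, $1\le a\le d$, are canonical annihilators. They satisfy $\langle f_af_b\rangle=0$ and $\langle f_b^\dagger f_a\rangle=C_{ab}$, so in these modes the state is $\omega_C$. Mix each mode with a vacuum mode on a balanced beam splitter and discard one output.
\end{proof}

From now on a \emph{block} means $t\le k/2$ copies of $\omega_{C/2}$, made from $2t$ copies of $\rho_C$. A number-conserving rotation lets us express $C$ in any orthonormal basis of $\C^d$.

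\begin{lemma}[one block]\label{lem:block}
Fix an orthonormal basis and $S\subset\{1,\dots,d\}$. A measurement of the modes $S$ of one block gives unbiased estimates $\tilde C_{ab}$ for $a,b\in S$, with
\[
\E|\tilde C_{ab}-C_{ab}|^2\le\frac Kt\Big(C_{aa}+C_{bb}+\min\Big\{\frac{|S|}t,\ \frac\sigma t+\sqrt{\frac\sigma t}\Big\}\Big),\qquad\sigma=\sum_{a\in S}C_{aa}.
\]
The measurements for disjoint sets can be performed on the same block.
\end{lemma}

\begin{proof}
Let $r=|S|$. The marginal on $S$ is $\omega_A$, where $A\preceq\frac12I$ is the principal submatrix of $C/2$. Measure $\lambda$ as in Section~\ref{sec:diagram}, discard the multiplicity space, and put $\ell=\ell(\lambda)$.

By the Cauchy identity, the bosonic Fock space over $\C^r\otimes\C^\ell$ contains $V_\lambda$ with multiplicity $s_\lambda(1^\ell)\ge1$. Embed $V_\lambda$ by a $\mathrm U(r)$-equivariant isometry. Heterodyne all $r\ell$ modes, that is, measure the coherent-state POVM. Arrange the outcomes in an $r\times\ell$ matrix $Z$ and set
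\[
\tilde A=(ZZ^*-\ell I)/t,
\]
with $\tilde A=0$ when $\ell=0$. This defines a POVM on the original finite-dimensional system.

Fix a Hermitian $H$ and use a basis in which it is diagonal, with eigenvalues $h_a$. Then
\[
t\tr(H\tilde A)=\sum_{a,\alpha}h_a(|Z_{a\alpha}|^2-1).
\]
The law of the moduli $|Z_{a\alpha}|$ depends only on the joint law of the boson numbers $n_{a\alpha}$. Given those numbers, the $|Z_{a\alpha}|^2$ are independent Gamma variables with mean and variance $n_{a\alpha}+1$. The conditional mean of the sum is thus $\sum h_an_{a\alpha}$, and its conditional variance is $\sum h_a^2n_{a\alpha}+\ell\tr H^2$.

By equivariance, $\sum h_an_{a\alpha}$ and $\sum h_a^2n_{a\alpha}$ have the laws of $Q_t(H)$ and $Q_t(H^2)$ in $\omega_A^{\otimes t}$. Hence $\E\tilde A=A$, and \eqref{eq:nc} gives
\[
\Var\tr(H\tilde A)\le\frac2t\tr(AH^2)+\frac{\E\ell}{t^2}\tr H^2 .
\]
Applying this to the real and imaginary parts of an entry gives
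\[
\E|\tilde A_{ab}-A_{ab}|^2\le\frac{A_{aa}+A_{bb}}t+\frac{\E\ell}{t^2}.
\]
Take $\tilde C=2\tilde A$, and use $\ell\le r$ and Lemma~\ref{lem:shape}(i).

For disjoint sets, first permute the modes of each copy so that every set is consecutive. The sets are then separate tensor factors with the stated marginals, and can be measured simultaneously.
\end{proof}

\subsection{One round}

A hot mode in $S$ adds noise to every entry estimated by Lemma~\ref{lem:block}. We therefore also measure nested subsets of $S$ that omit the hotter modes.

\begin{lemma}[nested subsets]\label{lem:nested}
Let $S$ be a set of modes with known weights $w_a>0$. Let $u\ge|S|$ and $L,\theta,B>0$ satisfy $L^2\le\theta u$. There is a schedule, depending only on these data and $t$, that uses at most
\[
14B+\frac u{t\theta}+1
\]
blocks and measures only modes in $S$, with the following property. Suppose $C_{aa}\le2w_a+2z_a^2$ on $S$, where $\sum_az_a^2\le L^2$. Then for all $a,b\in S$ with $w_b\ge\max\{w_a,\theta\}$, the resulting estimates satisfy
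\[
\E|\tilde C_{ab}-C_{ab}|^2\le\frac{K\kappa}{tB}\,(w_b+z_a^2+z_b^2),\qquad\kappa=1+\frac ut+\sqrt{\frac u{t\theta}} .
\]
\end{lemma}

\begin{proof}
For each integer $j\ge0$ with $\tau_j:=2^j\theta<u/t$, put
\[
S_j=\{a\in S:w_a<2\tau_j\},\qquad W_j=L^2+\sum_{a\in S_j}w_a,\qquad\pi_j=\frac{W_j}{u\tau_j}+2^{-j/4}.
\]
There are at most $u/(t\theta)$ such $j$. Summing geometric series gives
\[
\sum_j\frac{W_j}{\tau_j}\le\frac{2L^2}\theta+\sum_{a\in S}\ \sum_{j:\,\tau_j>w_a/2}\frac{w_a}{\tau_j}\le6u,
\]
so $\sum_j\pi_j<13$. Apply Lemma~\ref{lem:block} to $S$ on $\lceil B\rceil$ blocks, and to each nonempty $S_j$ on $\lceil\pi_jB\rceil$ further blocks. Average the estimates for each set separately. The number of blocks is as stated.

For the entries in question, $C_{aa}+C_{bb}\le4(w_b+z_a^2+z_b^2)$. If $w_b\ge u/t$, use the average from $S$. The bound follows from $|S|/t\le w_b$.

Otherwise choose $j$ with $\tau_j\le w_b<2\tau_j$, and use the average from $S_j$, which contains $a$ and $b$. The diagonal sum of $C$ on $S_j$ is at most $2W_j$, so the variance is at most
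\[
\frac K{tB\pi_j}\Big(C_{aa}+C_{bb}+\frac{W_j}t+\sqrt{\frac{W_j}t}\Big).
\]
Since $W_j\le3u\tau_j$, the three terms are controlled by
\[
\frac1{\pi_j}\le2^{j/4}\le\Big(\frac u{t\theta}\Big)^{1/4}\le\kappa,\qquad
\frac{W_j}{t\pi_j}\le\frac ut\,\tau_j,\qquad
\frac1{\pi_j}\sqrt{\frac{W_j}t}\le\sqrt3\,2^{-j/4}\tau_j\sqrt{\frac u{t\theta}} .
\]
Finally $\tau_j\le w_b$.
\end{proof}

Next we group the modes into bands of doubling size and apply Lemma~\ref{lem:nested} to pairs of bands. Disjoint pairs share their copies, and this prevents a loss in the number of bands.

\begin{proposition}[one round]\label{prop:round}
Let $C_0\in\Kc$, let $L\ge1$ be an integer with $L^2\le2d$, and let $n\ge d^2/L^2$ be real. There is a nonadaptive $k$-copy protocol that always uses at most $224n$ copies of $\rho_C$ and outputs $C_1\in\Kc$. If $h(C,C_0)\le L$, then
\[
\E\|C_1-C\|_{C,L}^2\le\frac{KR_k(\nu)}n,
\]
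where $\nu$ lists the occupations of $\rho_C$. The protocol depends only on $C_0$, $L$, $n$ and $k$.
\end{proposition}

\begin{proof}
Work in an eigenbasis $e_1,\dots,e_d$ of $C_0$, with eigenvalues $q_1\le\dots\le q_d\le1$. Let $r$ be the largest index with $rq_r\le L^2$, and put
\[
\eta=L^2/r,\qquad w_a=q_a+\eta .
\]
Since $r\ge\min\{d,L^2\}$, we have $\eta\le2$. For $b\le r$, $w_b\le2\eta$. For $b>r$, we have $q_b>L^2/(r+1)\ge\eta/2$, so $w_b\le3q_b$.

\emph{The norm in coordinates.} Write a Hermitian matrix as $X=X^0+X^1$, where $X^0$ is its leading $r\times r$ block. For Hermitian $Y$,
\[
|\tr(X^0Y)|\le\frac{\|X^0\|_F}{\sqrt\eta}\,L\|Y\|_\op,\qquad
|\tr(X^1Y)|\le\Big(\sum_{\max\{a,b\}>r}\frac{2|X_{ab}|^2}{q_a+q_b}\Big)^{1/2}\|C_0^{1/2}Y\|_F .
\]
The first inequality uses $\|X^0\|_1\le\sqrt r\|X^0\|_F$, and the second is Cauchy--Schwarz. Consequently
\begin{equation}\label{eq:coordinates}
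\|X\|_{C_0,L}^2\le12\sum_{a\le b}\frac{|X_{ab}|^2}{w_b}.
\end{equation}

\emph{The schedule.} Let $u_i=2^ir$, and let $J\ge0$ be least with $u_J\ge d$. Then $u_J<2d$. Define
\[
D_0=\{1,\dots,r\},\qquad D_i=\{a\le d:\ u_{i-1}<a\le u_i\}\quad(1\le i\le J),\qquad\theta_i=\min_{b\in D_i}w_b\ge\eta .
\]
All blocks have the size $t=\min\{\lfloor k/2\rfloor,\lceil d/\eta\rceil\}$.

For $0\le s\le i\le J$, estimate the entries with $a\in D_{i-s}$, $b\in D_i$ and $a\le b$ by Lemma~\ref{lem:nested}, with
\[
S=D_{i-s}\cup D_i,\qquad u=u_i,\qquad\theta=\theta_i,\qquad B=2^{-s/2}n/t .
\]
Its conditions hold, since $|S|\le u_i$ and $L^2=\eta r\le\theta_iu_i$. Complete these entries to a Hermitian matrix $\tilde C$.

\emph{Count.} For $s=0$ the sets $S$ are disjoint. For each $s\ge1$, split the indices $i$ into two groups by the parity of $\lfloor i/s\rfloor$. Within a group the sets are again disjoint. The schedules of one group can therefore run on the same blocks. Since $t\le2d/\eta$ and $u_i<2d$, a group uses at most $14\cdot2^{-s/2}n+4d/\eta$ copies of $\omega_{C/2}$.

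There are at most $2(J+1)\le2^{J+1}\le4d/r$ groups. The total number of copies of $\omega_{C/2}$ is at most
\[
28n\sum_{s\ge0}2^{-s/2}+\frac{16d^2}{r\eta}\le96n+\frac{16d^2}{L^2}\le112n .
\]
Each costs two copies of $\rho_C$.

\emph{Error.} Assume $h(C,C_0)\le L$, and put $z_a=\|(C^{1/2}-C_0^{1/2})e_a\|_2$. Then $\sum_az_a^2\le L^2$ and $C_{aa}\le(\sqrt{q_a}+z_a)^2\le2w_a+2z_a^2$, as Lemma~\ref{lem:nested} requires. Using $w_b\ge\eta$ and $L^2/\eta=r\le u_{i-s}$, we find
\[
\sum_{a\in D_{i-s}}\sum_{b\in D_i}\frac{w_b+z_a^2+z_b^2}{w_b}\le u_{i-s}u_i+(u_i+u_{i-s})r\le3\cdot2^{-s}u_i^2 .
\]
Let $\kappa_i=1+u_i/t+\sqrt{u_i/(t\theta_i)}$. By \eqref{eq:coordinates} and Lemma~\ref{lem:nested},
\[
\E\|\tilde C-C\|_{C_0,L}^2\le\frac Kn\sum_i\kappa_iu_i^2\sum_{s\ge0}2^{s/2}2^{-s}\le\frac Kn\sum_i\kappa_iu_i^2 .
\]
Only second moments of individual entries enter, so correlations between the estimates do not matter. Either $t\ge k/3$, or $t\ge d/\eta$ and then $\kappa_i\le K$. In both cases
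\begin{equation}\label{eq:bands}
\sum_i\kappa_iu_i^2\le K\Big(m^2+\frac{m^3}k+\frac1{\sqrt k}\sum_i\frac{u_i^{5/2}}{\sqrt{\theta_i}}\Big).
\end{equation}

\emph{Comparison with the true spectrum.} Let $x_1\le\dots\le x_d$ be the eigenvalues of $C$, so that $x_j=\nu_j$ for $j\le m$. The Hoffman--Wielandt inequality, applied to the square roots, gives
\[
\sum_a(\sqrt{x_a}-\sqrt{q_a})^2\le L^2 .
\]
Put $v_0=r$ and $v_i=u_{i-1}$ for $i\ge1$. Then $r\le v_i\le d$, $u_i\le2v_i$ and $q_{v_i}\le\theta_i$. Let $j_i=\lceil v_i/2\rceil\le m$.

There are at least $r/2$ indices $a\in[j_i,v_i]$, so one of them has $(\sqrt{x_a}-\sqrt{q_a})^2\le2\eta$. For that index,
\[
\nu_{j_i}\le x_a\le2q_a+4\eta\le6\theta_i .
\]
Every integer $j\in(j_i/2,j_i]$ thus has $\nu_j\le6\theta_i$. It also has $1/j\le4/r\le4\theta_i$. There are at least $j_i/2\ge u_i/8$ such integers, and so
\[
\sum_{j_i/2<j\le j_i}\frac{j^2}{\sqrt{1+j\nu_j}}=\sum_{j_i/2<j\le j_i}\frac{j^{3/2}}{\sqrt{\nu_j+1/j}}\ge\frac{(u_i/8)^{5/2}}{\sqrt{10\theta_i}} .
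\]
An integer $j$ lies in at most three of these intervals, because membership implies $j\le v_i<4j$. Hence the last sum in \eqref{eq:bands} is at most $K\Phi(\nu)$, and
\[
\E\|\tilde C-C\|_{C_0,L}^2\le KR_k(\nu)/n .
\]

\emph{Output.} Let $C_1$ be a point of $\Kc$ nearest to $\tilde C$ in the known norm $\|\cdot\|_{C_0,L}$. Since $C\in\Kc$, the triangle inequality and Lemma~\ref{lem:norm}(i) give
\[
\|C_1-C\|_{C,L}\le2\|C_1-C\|_{C_0,L}\le4\|\tilde C-C\|_{C_0,L}.\qedhere
\]
\end{proof}

\subsection{The theorem}

\begin{theorem}[upper bound]\label{thm:upper}
For all $m,N\ge1$ and $k\ge2$ there is a $k$-copy protocol, with at most $N$ copies and at most $2+\log_4m$ rounds of adaptivity, that outputs a Gaussian state $\hat\rho$ with the following property. For every fermionic Gaussian state $\rho$, with occupations $\nu$, and every $0<\eps\le1$,
\[
\Prob\big(T(\hat\rho,\rho)>\eps\big)\le\frac{KR_k(\nu)}{N\eps^2}.
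\]
\end{theorem}

\begin{proof}
Put $n=N/448$. If $n<d^2$, the bound is trivial for large $K$, because $R_k(\nu)\ge m^2$. So assume $n\ge d^2$.

Let $g_0\ge0$ be the least integer with $4^{g_0}\ge m$. Start with the reference $\frac12I$, for which $h(C,\frac12I)^2\le m\le4^{g_0}$. For $g=g_0,g_0-1,\dots,0$, run Proposition~\ref{prop:round} on fresh copies, with $L=2^g$ and with $2^{-g}n$ in place of $n$. Use its output as the next reference. The conditions $L^2\le2d$ and $2^{-g}n\ge d^2/L^2$ hold, and at most $448n=N$ copies are used. Return the Gaussian state of the last output.

Suppose round $g\ge1$ starts with $h(C,C_0)\le2^g$. By Markov's inequality, its output satisfies $\|C_1-C\|_{C,2^g}\le2^g/8$ except with conditional probability at most
\[
\frac{KR_k(\nu)}{2^{-g}n\cdot4^g}=\frac{K2^{-g}R_k(\nu)}n .
\]
Lemma~\ref{lem:norm}(ii) then gives $h(C,C_1)\le2^{g-1}$, which is the hypothesis of the next round. Summing over $g$, the last round starts with $h(C,C_0)\le1$ except with probability $KR_k(\nu)/n$.

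Given this event, Proposition~\ref{prop:round} and Lemma~\ref{lem:norm}(iii) give $\E\,T(\hat\rho,\rho)^2\le KR_k(\nu)/n$. One more application of Markov's inequality finishes the proof.
\end{proof}

\section{The rate and the crossover}\label{sec:rate}

\begin{theorem}[$k$-copy rate for every profile]\label{thm:main}
There is an absolute constant $K$ such that, for all $m,k\ge1$, every profile $p$ and every $0<\eps\le10^{-6}\min\{1,\sqrt m(1-2p_m)\}$,
\[
\frac{R_k(p)}{K\eps^2}\le N_k(\G(p),\eps)\le\frac{KR_k(p)}{\eps^2}.
\]
The upper bound holds for all $0<\eps\le1$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For $k\ge2$, apply Theorem~\ref{thm:upper} and note that $R_k(\nu)\le R_k(p)$ on $\G(p)$. For $k=1$, apply Lemma~\ref{lem:quoted}(ii) and $R_1(p)\ge m^3$.
\end{proof}

Some dependence of the accuracy window on $p$ is unavoidable, since $\G(\frac12,\dots,\frac12)$ is a single state. When $p_m\le\frac14$ the window contains all $\eps\le5\cdot10^{-7}$.

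\begin{corollary}[the crossover]\label{cor:gap}
For $0\le c<1$ and $0<\eps\le10^{-6}\min\{1,(1-c)\sqrt m\}$,
\[
N_k(\Gc,\eps)=\Theta\Big(\frac{m^3}{\eps^2\min\{k,\sqrt{k(1+cm)},m\}}\Big),
\]
with constants independent of $c$. For $c\ge1/m$ this says
\[
\eps^2N_k(\Gc,\eps)\asymp
\begin{cases}
m^3/k,&k\le cm,\\
m^{5/2}/\sqrt{ck},&cm\le k\le m/c,\\
m^2,&k\ge m/c.
\end{cases}
\]
\end{corollary}

\begin{proof}
For $p_j=c/2$ the terms of $\Phi(p)$ increase with $j$ and are at least $j^2/\sqrt{1+cm}$. Hence $\Phi(p)\asymp m^3/\sqrt{1+cm}$.
\end{proof}

\paragraph{Discussion.} At $k=1$ the rate is $m^3$ for every $c$, in agreement with the absence of a warm regime in \cite{Rub26b}. Temperature determines how much larger blocks help. The least block size that reaches the collective rate on $\G(p)$ has order $m+(\Phi(p)/m^2)^2$.

For example, Gibbs states at inverse temperature $\beta$ of quadratic Hamiltonians with one-particle energies at most $E$ fill $\Gc$ with $c=2/(1+e^{\beta E})$. On this class the required block size has order $m\min\{m,e^{\beta E}\}$. It grows from $m$ to $m^2$ as the system cools. Below $c\asymp1/m$ the rate no longer changes, and it equals the near-vacuum lower bound of \cite[Thm.~5.5]{Rub26b}. Corollary~\ref{cor:gap} thus interpolates between the two lower bounds of that paper, and answers its Question~7.3 for every block size.

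\begin{corollary}[a cold group, and large Gibbs balls]\label{cor:coldgroup}
\begin{enumerate}
\item[(i)] Let $0\le s\le m$ and $0<\eps\le5\cdot10^{-7}$. The class of Gaussian states with $\nu_j\ge\frac14$ for all $j>s$ has $k$-copy rate
\[
\Theta\big((m^2+m^3/k+s^3/\sqrt k)/\eps^2\big).
\]
\item[(ii)] Let $\mathcal C(\beta_0)$ consist of the states proportional to $\exp(\sum_{a<b}\theta_{ab}\,ic_ac_b)$ with $\|\theta\|_2\le\beta_0$. For $0<\beta_0\le m^{5/12}$ and $0<\eps\le\min\{1/3600,\beta_0/(120\sqrt3)\}$,
\[
N_k(\mathcal C(\beta_0),\eps)=\Theta\big((m^2+m^3/k)/\eps^2\big),
\]
with constants independent of $\beta_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use $m^{5/2}/\sqrt k\le\frac12(m^2+m^3/k)$.

(i) Take $p_j=0$ for $j\le s$ and $p_j=\frac14$ otherwise. Then $s^3/3\le\Phi(p)\le s^3+2m^{5/2}$.

(ii) The occupations are $\frac12(1-\tanh b_j)$, where $b_j\ge0$ are the normal-form values of $\theta$ and $\sum_jb_j^2=\|\theta\|_2^2$. At most $\beta_0^2\le m^{5/6}$ of the $b_j$ exceed $1$. All other modes have occupation above $\frac1{10}$. So the class lies in some $\G(p)$ with $\Phi(p)\le Km^{5/2}$, which gives the upper bound. The lower bound $\Omega((m^2+m^3/k)/\eps^2)$, on this window and with an absolute constant, is \cite[Thms.~3.4 and~3.11]{Rub26b}.
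\end{proof}

In (i) the cold group is free for every $k$ exactly when $s=O(m^{5/6})$, as the case $k=m$ shows. In (ii), the upper-bound constants supplied by \cite[Thm.~4.1]{Rub26b} and \cite[Thm.~2.3(iv)]{Rub26c} grow exponentially in $\beta_0$.

\begin{remark}[many scales can matter at once]
The sum in $\Phi$ cannot be replaced by its largest dyadic part. For $p_j=\frac14(j/m)^5$, the terms with $j\ge m^{5/6}$ have order $m^{5/2}/j$, so $\Phi(p)\asymp m^{5/2}\log m$. At $k=m$ the rate is then $\Theta(m^2\log m/\eps^2)$. This is why the lower bound perturbs all bands together and the upper bound measures them in parallel.
\end{remark}

\section{Open questions}\label{sec:open}

\begin{question}[upper bounds on the occupations]
Theorem~\ref{thm:upper} holds state by state, and is optimal on the class of states at least as hot as the given one. A promise that the occupations are small can make learning easier, as it does for pure states \cite{CFGLMWW26}. What is the rate when every $\nu_j$ is bounded from both sides?
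\end{question}

\begin{question}[adaptivity]
Our protocol uses $O(\log m)$ rounds, whereas for fixed gap one round suffices \cite[Thm.~2.3]{Rub26c}. Can a nonadaptive measurement attain $R_k(p)/\eps^2$ for every profile?
\end{question}

\begin{question}[confidence]
Repetition reduces the failure probability to $\delta$ at the price of a factor $O(\log(1/\delta))$. Do $O((R_k(p)+\log(1/\delta))/\eps^2)$ copies suffice, as they do for collective measurements \cite{CFGLMWW26}?
\end{question}

\end{document}
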